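\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,xspace}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\name}{\texttt{perTucker}\xspace}
\newcommand{\Y}{\bm{\mathcal Y}}
\newcommand{\Res}{\bm{\mathcal R}}
\newcommand{\setK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\DG}{\Delta_{\mathrm G}}
\newcommand{\DL}{\Delta_{\mathrm L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Convergence of Personalized Tucker Decomposition: The Optimal Rate Exponent for Global and Local Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case rate exponent of the block coordinate descent algorithm for personalized Tucker decomposition (\name). For a large proximal parameter, Hu, Shi, Al Kontar and Yan bounded the smallest squared step in $T$ iterations by $O(T^{-1})$ for the global factors and $O(T^{-1/2})$ for the local factors. For the same algorithm and every positive proximal parameter, we prove $O(T^{-2})$ and $O(T^{-2+\varepsilon})$ for every $\varepsilon>0$, uniformly over bounded data and initializations. The exponent $2$ is optimal in both bounds, and $\varepsilon$ cannot be dropped. We also show that the local factors need not converge, that the algorithm can fail with a single orthogonal mode, and that a one-line change restores both rates in that case.
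\end{abstract}

\noindent{\it Keywords:} Tucker decomposition, Personalization, Convergence rate, Semialgebraic geometry

\section{Introduction}

Tensor data are often collected from several related sources, such as machines, sensors or patients. One Tucker decomposition of the pooled data hides the differences between the sources, while separate decompositions ignore what they share. The \name model of \citet{hu} gives each source a global Tucker component with shared factors and a local component with its own factors. The two sets of factors must be orthogonal in a prescribed set $\setK$ of modes.

This constraint makes the fitting algorithm hard to analyze. Every global update moves the feasible set of the local factors, so the local fit can get worse. \citet{hu} charge this loss to the length of the global steps. For $|\setK|\ge2$ they obtain the rate $O(T^{-1})$ for the global factors, but only $O(T^{-1/2})$ for the local ones.

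We show that the correct exponent is $2$ for both. The number of iterations needed to reach a step of norm at most $\tau$ in all factors is $O(\tau^{-1-\varepsilon})$, whereas the earlier local bound gives $O(\tau^{-4})$. The usual route to such a rate is to prove that the iterates have finite length. That route is closed here, since we construct data on which a local factor rotates forever. We prove instead that (i) on some long window of iterations, the global factors are extremely close to a polynomial curve, and (ii) local factors driven by a polynomial curve can take only few large steps.

Sec.~\ref{sec:lit} discusses earlier work. Sec.~\ref{sec:model} recalls the algorithm and states the main theorem. Sec.~\ref{sec:cases} gives two constructions that show its sharpness, and Sec.~\ref{sec:end} lists what remains open.

\section{Literature Review}\label{sec:lit}

Shared and individual low-rank structure has been studied for matrices in JIVE \citep{lock} and personalized PCA \citep{shi}. For tensors, \citet{chen} analyze the statistical error of a distributed estimator in a related model. These works concern algorithms other than \name.

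For a single tensor, \citet{usch} proved convergence of the higher-order power method. \citet{xu} and \citet{li} proved convergence of higher-order orthogonal iteration under eigenvalue gap conditions. More generally, the Kurdyka--{\L}ojasiewicz (KL) inequality gives finite length for proximal block methods with fixed, separate constraints \citep{abs}. Finite length implies a best-iterate rate $o(T^{-2})$ for squared steps; see \citet{josz} for the gradient method. This theory covers the global factors of \name along any one run. Inserted into the argument of \citet{hu}, it gives square-summable local steps, and hence a local rate $o(T^{-1})$.

Recent preprints \citep{nonosc1,nonosc2} address the non-oscillation conjecture for continuous gradient trajectories. Non-oscillation would be a natural way to control the moving constraint, but it fails for cyclic block updates: the global iterates in Sec.~\ref{sec:spiral} spiral around their limit.

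Our proof adapts several known ideas. The variation bound for moving semialgebraic sets is in the spirit of \citet{dd}, and the bound on near-critical values is a quantitative Sard theorem of Yomdin's type \citep{yc}. The projection formula that we derive for a limiting problem follows the ideas of \citet{bdls} and \citet{sch}. Improving a polynomial approximation by compactness and then iterating over scales is a standard scheme in elliptic regularity; see \citet{al}.

The closest result is Theorem~5 of \citet{hu}. We know of no later analysis of this algorithm that improves it.

\section{Model Development}\label{sec:model}

Secs.~\ref{sec:prelim}--\ref{sec:alg} restate the model and algorithm of \citet{hu} in terms of projectors. Sec.~\ref{sec:conv} contains the new rates. All proofs are in the Appendix.

\subsection{Preliminary}\label{sec:prelim}

\paragraph{Notation} Source $n\in\{1,\dots,N\}$ holds a tensor $\Y_n\in\R^{I_1\times\cdots\times I_K\times s_n}$, whose last mode indexes samples. We write $\times_k$ for the mode-$k$ product and $(\cdot)_{(k)}$ for the mode-$k$ unfolding. For a tuple $X=(X_1,\dots,X_K)$ of symmetric matrices, $|X|^2=\sum_k\|X_k\|_F^2$, and $X_{<k}$, $X_{>k}$ are the entries before and after position $k$.

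\paragraph{Captured energy} Define the multilinear functions
\[
F_n(X)=\ip{\Y_n}{\Y_n\times_1X_1\cdots\times_KX_K},\qquad F=\sum_{n=1}^NF_n .
\]
When the $X_k$ are orthogonal projectors, $F_n(X)$ is the squared norm of the projected data.

\subsection{Formulation}

The global factors $\bm U_{G,k}\in\R^{I_k\times g_k}$ and local factors $\bm V_{n,k}\in\R^{I_k\times l_{n,k}}$ have orthonormal columns. They satisfy $\bm U_{G,k}^\top\bm V_{n,k}=0$ for $k\in\setK\neq\emptyset$, so we assume $g_k+l_{n,k}\le I_k$ in these modes. Put $P_k=\bm U_{G,k}\bm U_{G,k}^\top$ and $Q_{n,k}=\bm V_{n,k}\bm V_{n,k}^\top$.

Let $\mathcal G$ be the set of tuples $P$ of orthogonal projectors of ranks $g_k$. Let $\mathcal L_n(P)$ be the set of tuples $Q_n$ of orthogonal projectors of ranks $l_{n,k}$ with $P_kQ_{n,k}=0$ for $k\in\setK$. Once the core tensors are eliminated, minimizing the \name reconstruction error amounts to
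\begin{equation}\label{eq:model}
\max\ F(P)+\sum_{n=1}^NF_n(Q_n)\quad\text{s.t.}\quad P\in\mathcal G,\ \ Q_n\in\mathcal L_n(P).
\end{equation}

\subsection{The \name algorithm}\label{sec:alg}

Algorithm~\ref{alg} is Algorithm~2 of \citet{hu}. A factor without a time index takes its most recent value. Ties between eigenvalues may be broken arbitrarily.

\begin{algorithm}[h]\small
\caption{\name with proximal parameter $\rho>0$}\label{alg}
\For{$t=0,1,2,\dots$}{
\For{$k=1,\dots,K$}{
For all $n$, set $\Res_{G,n}=\Y_n-\Y_n\times_1Q_{n,1}\cdots\times_KQ_{n,K}$ and $\bm W_{G,n}=(\Res_{G,n}\times_{j\ne k}\bm U_{G,j}^\top)_{(k)}$\;
Let $\bm U_{G,k,t+1}$ hold $g_k$ leading eigenvectors of $\sum_n\bm W_{G,n}\bm W_{G,n}^\top+2\rho P_{k,t}$\;
For all $n$, set $\Res_{L,n}=\Y_n-\Y_n\times_1P_1\cdots\times_KP_K$ and $\bm W_{L,n}=(\Res_{L,n}\times_{j\ne k}\bm V_{n,j}^\top)_{(k)}$\;
Let $\bm V_{n,k,t+1}$ hold $l_{n,k}$ leading eigenvectors of $\bm W_{L,n}\bm W_{L,n}^\top+2\rho Q_{n,k,t}$, compressed to $\ker P_{k,t+1}$ if $k\in\setK$\;
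}}
\end{algorithm}

The \emph{direct variant} of Algorithm~\ref{alg} uses $\Y_n$ in place of $\Res_{G,n}$. The next proposition shows that, after the first sweep, this changes the update only when $|\setK|=1$.

\begin{proposition}\label{prop:form}
Run Algorithm~\ref{alg} with $|\setK|\ge2$, or its direct variant with $|\setK|\ge1$. For $t\ge1$, and also for $t=0$ if the initialization is feasible,
\begin{align}
P_{k,t+1}&\in\arg\max_X\ F(P_{<k,t+1},X,P_{>k,t})-\rho\|X-P_{k,t}\|_F^2,\label{eq:G}\\
Q_{n,k,t+1}&\in\arg\max_X\ F_n(Q_{n,<k,t+1},X,Q_{n,>k,t})-\rho\|X-Q_{n,k,t}\|_F^2,\label{eq:L}
\end{align}
where $X$ ranges over the $k$th factor of the product set $\mathcal G$ in \eqref{eq:G}, and of $\mathcal L_n(P_{t+1})$ in \eqref{eq:L}.
\end{proposition}

\subsection{Convergence analysis of Algorithm \ref{alg}}\label{sec:conv}

We use the same two measures of progress as \citet{hu}:
\[
\DG(t)=\sum_{k=1}^K\|P_{k,t+1}-P_{k,t}\|_F^2,\qquad
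\DL(t)=\sum_{n=1}^N\sum_{k=1}^K\|Q_{n,k,t+1}-Q_{n,k,t}\|_F^2 .
\]

\begin{theorem}\label{thm}
Let $\rho>0$ and $\|\Y_n\|_F\le B$ for all $n$. Run Algorithm~\ref{alg} with $|\setK|\ge2$, or its direct variant with $|\setK|\ge1$, from any initialization. Then, for all $T\ge1$ and $\lambda>0$,
\begin{equation}\label{eq:main1}
\min_{1\le t\le T}\DG(t)\le\frac{C}{T^2},\qquad \#\{t\ge1:\DG(t)>\lambda^2\}\le\frac C\lambda,
\end{equation}
and, for every $\varepsilon>0$,
\begin{equation}\label{eq:main2}
\min_{1\le t\le T}\big(\DG(t)+\DL(t)\big)\le\frac{C_\varepsilon}{T^{2-\varepsilon}} .
\end{equation}
The constant $C$ depends only on $N,K,I_1,\dots,I_K$ and an upper bound for $B^2/\rho$. The constant $C_\varepsilon$ depends only on these and on $\varepsilon$.
\end{theorem}

The main gain is \eqref{eq:main2}, which raises the local exponent from $1/2$ to any number below $2$. It also finds one iteration at which all factors move little. No eigenvalue gap or genericity is assumed, and the condition $\rho\ge8NB^2$ used in the earlier proof is removed. For the global factors, what \eqref{eq:main1} adds to KL theory is uniformity over the data. Unlike the constants of \citet{hu}, ours are not explicit and may grow with the dimensions.

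Small steps certify stationarity in the following sense. By the first-order conditions of \eqref{eq:G}, the Riemannian gradient of $F$ on $\mathcal G$ at $P_{t+1}$ has norm at most $C\rho\,\DG(t)^{1/2}$. Likewise, that of $F_n$ on $\mathcal L_n(P_{t+1})$ at $Q_{n,t+1}$ has norm at most $C\rho\,\DL(t)^{1/2}$. We do not claim joint stationarity for \eqref{eq:model}, since \eqref{eq:G} ignores the local factors.

\section{Case Study}\label{sec:cases}

We study two constructed instances. The first shows that the rates are sharp, and the second explains the condition on $\setK$.

\subsection{A local factor that never settles}\label{sec:spiral}

With three blocks, cyclic updates can spiral into a degenerate maximum. A local factor in a fourth mode can then follow the angle of the spiral.

\begin{proposition}\label{prop:lower}
Let $N=2$, $K=4$, $I_k=2$, $g_k=l_{n,k}=1$ and $\setK=\{1,2,3\}$. For all $B,\rho>0$ there is $c>0$ such that each of the following occurs for suitable data with $\|\Y_n\|_F\le B$ and a suitable feasible initialization.
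\begin{enumerate}
\item $\DL(t)\ge c/t^2$ for all $t\ge1$, and every rank-one projector on $\R^2$ is a cluster point of $(Q_{1,4,t})_t$.
\item For any given large $T$, $\ \min_{1\le t\le T}\DL(t)\ge c\,(\log T)^2/T^2$.
\item For any given large $T$, $\ \min_{1\le t\le T}\DG(t)\ge c/T^2$.
\end{enumerate}
\end{proposition}

By item 1, the local exponent cannot exceed $2$ even on a fixed instance. It also shows that small steps do not imply convergence of the local subspaces, contrary to the interpretation given after Theorem~5 of \citet{hu}. By item 2, \eqref{eq:main2} is false for $\varepsilon=0$. By item 3, the worst-case global rate is exactly of order $T^{-2}$.

\subsection{A single orthogonal mode}

\citet{hu} report simulations suggesting that their theorem extends to $|\setK|=1$. For the unmodified algorithm it does not.

\begin{proposition}\label{prop:one}
Let $N=1$, $K=2$, $I_k=2$, $g_k=l_{1,k}=1$ and $\setK=\{1\}$. There are data such that, for every $\rho>0$ and almost every feasible initialization of Algorithm~\ref{alg}, $\DG(t)$ and $\DL(t)$ equal a positive constant independent of $t$.
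\end{proposition}

The direct variant avoids this failure by Theorem~\ref{thm}, and it needs less computation.

\section{Conclusion}\label{sec:end}

The worst-case best-iterate exponent of \name is $2$ for both global and local factors, for every proximal parameter. In the worst case the local rate is slower than the global one, by a factor between $(\log T)^2$ and $T^\varepsilon$.

We have not closed this last gap. Explicit constants are also open, because Lemma~\ref{lem:improve} is proved by compactness.

\appendix

\section{Proof of Proposition \ref{prop:form}}

When mode $k$ is processed in such a sweep, the current factors satisfy $P_jQ_{n,j}=0$ for every $j\in\setK\setminus\{k\}$. If $|\setK|\ge2$, such a $j$ exists. Multiplication by $\bm U_{G,j}^\top$ then annihilates the subtracted term of $\Res_{G,n}$, so $\bm W_{G,n}$ can be computed from $\Y_n$. In the direct variant this holds by definition.

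The subtracted term of $\Res_{L,n}$ is annihilated by the compression if $k\in\setK$. If $k\notin\setK$, it is annihilated by $\bm V_{n,j}^\top$ for any $j\in\setK$.

Finally, the projector onto leading eigenvectors of a symmetric matrix $S$ maximizes $\ip SX$ over projectors $X$ of the given rank. For such $X$, we have $\|X-X'\|_F^2=\mathrm{const}-2\ip X{X'}$. This gives \eqref{eq:G} and \eqref{eq:L}.\qed

\section{Proof of Theorem \ref{thm}}

We first bound the number of large steps, which settles the global factors. We then approximate the global factors by a polynomial, and finally treat the local factors. Appendix~\ref{app:aux} defines \emph{bounded complexity} and contains two auxiliary lemmas.

Constants $C$ may change from line to line. They depend only on the quantities listed in Theorem~\ref{thm} and, from Lemma~\ref{lem:improve} on, on a degree $q$. A \emph{window of length $L$} is a set of $L+1$ consecutive integers.

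Let $(f,x_t,\mathcal M_t)$ stand for either $(-F/\rho,P_t,\mathcal G)$ or $(-F_n/\rho,Q_{n,t},\mathcal L_n(P_t))$. The block gradient $\nabla_kf$ does not depend on block $k$. Define the discrete gradient of \citet{ia} by
\[
a(x,x')_k=\nabla_kf(x_{<k},x'_{>k}).
\]
It is a polynomial map with coefficients bounded by $C$. Telescoping over the blocks gives
\begin{equation}\label{eq:dg}
f(x)-f(x')=\ip{a(x,x')}{x-x'} .
\end{equation}

\begin{lemma}\label{lem:sweep}
For $t\ge1$ and all $x\in\mathcal M_{t+1}$,
\begin{align}
\ip{a(x_{t+1},x_t)}{x_{t+1}-x}&\le|x-x_t|^2-|x_{t+1}-x_t|^2,\label{eq:vi}\\
f(x_{t+1})+\tfrac12|x_{t+1}-x_t|^2&\le f(x)+C|x-x_t|^2.\label{eq:qp}
\end{align}
\end{lemma}

\begin{proof}
Compare the optimizer in \eqref{eq:G} or \eqref{eq:L} with the $k$th block of $x$, and sum over $k$. This gives \eqref{eq:vi}. By \eqref{eq:dg}, the left side of \eqref{eq:vi} differs from $f(x_{t+1})-f(x)$ by at most
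\[
C|x-x_t|\,|x_{t+1}-x|\le C'|x-x_t|^2+\tfrac12|x_{t+1}-x_t|^2.\qedhere
\]
\end{proof}

The next lemma lets the objective and its domain move. Its constants do not depend on the size of the objective, which will matter when we rescale.

\begin{lemma}\label{lem:count}
Let $L\ge1$ be an integer and $R,b\ge1$. Let $h_s:D_s\to\R$, $s\in[0,L]$, be a family of bounded complexity of continuous functions on nonempty compact subsets of a ball of radius $R$. Suppose that $y_t\in D_t$ for $t=0,\dots,L$, and that $d_t=|y_{t+1}-y_t|$ satisfies
\begin{equation}\label{eq:H}
h_{t+1}(y_{t+1})+\tfrac12d_t^2\le h_{t+1}(y)+b|y-y_t|^2+bL^{-2}\qquad(y\in D_{t+1},\ 0\le t<L).
\end{equation}
Then the following hold, with $C$ depending only on $R$, $b$ and the complexity.
\begin{enumerate}
\item[(a)] $\#\{t:d_t>\lambda\}\le C/\lambda$ for every $\lambda>0$.
\item[(b)] If $L\ge C$, there are a window $\{t_1,\dots,t_2\}$ of length at least $L/C$ and a function $c$ of bounded complexity such that $r_t=h_t(y_t)-c(t)$ satisfies
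\[
\max_{t_1\le t\le t_2}|r_t|+\sum_{t=t_1}^{t_2-1}\big(d_t^2+|r_{t+1}-r_t|\big)\le C/L .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\lambda\in[1/L,4R]$ and let
\[
Z_s=\{y\in D_s:\ h_s(y')\ge h_s(y)-5b\lambda^2\text{ for all }y'\in D_s\text{ with }|y'-y|\le\lambda\}.
\]
This set contains the minimizers of $h_s$. By \eqref{eq:H}, $d_t\le\lambda$ implies $y_{t+1}\in Z_{t+1}$. By Lemma~\ref{lem:sard}, $h_s(Z_s)$ consists of at most $C$ intervals of total length at most $C\lambda$. The same is therefore true of its closed $\lambda$-neighborhood $\Omega_s$.

Let $\chi_s(r)$ be the measure of $\Omega_s\cap(-\infty,r]$. The function $\chi_s$ is nondecreasing and $1$-Lipschitz, with values in $[0,C\lambda]$. As a function of $(s,r)$ it has bounded complexity, being a sum of boundedly many interval lengths. Put
\begin{gather*}
A_s=\{(y,\chi_s(h_s(y))/\lambda):y\in D_s\},\qquad A'_s=\chi_s(h_s(Z_s))/\lambda,\\
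e_t=d_H(A_t,A_{t+1})+d_H(A'_t,A'_{t+1}),
\end{gather*}
where $d_H$ is the Hausdorff distance. Lemma~\ref{lem:var} gives $\sum_te_t\le C$.

Call $t$ \emph{regular} if $e_t\le\lambda$. At most $C/\lambda$ indices are irregular. The formula for $e_t$ defines a function of bounded complexity of a real variable $t$. Hence the regular and the irregular indices each form at most $C$ runs of consecutive integers.

Set $E_t=\chi_t(h_t(y_t))$ and
\[
\omega_t=\chi_{t+1}\big(h_{t+1}(y_{t+1})+\tfrac12d_t^2\big)-E_{t+1}\ge0 .
\]
By the definition of $e_t$, some $y\in D_{t+1}$ has $|y-y_t|\le e_t$ and $\chi_{t+1}(h_{t+1}(y))\le E_t+\lambda e_t$. Use this $y$ in \eqref{eq:H} and apply $\chi_{t+1}$. For regular $t$ we get
\[
E_{t+1}+\omega_t\le E_t+u_t,\qquad u_t=(1+b)\lambda e_t+bL^{-2},\qquad \textstyle\sum_tu_t\le C\lambda .
\]
In particular, $|E_{t+1}-E_t|\le E_t-E_{t+1}+2u_t$. Telescoping on each regular run, and using $0\le E_t\le C\lambda$, we obtain
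\begin{equation}\label{eq:budget}
\sum_{t\text{ regular}}\big(\omega_t+|E_{t+1}-E_t|+\lambda e_t\big)\le C\lambda .
\end{equation}
None of these constants depends on $\lambda$.

\underline{Part (a).} If $\lambda/2<d_t\le\lambda$, then $y_{t+1}\in Z_{t+1}$, so $\omega_t\ge\min(d_t^2/2,\lambda)\ge\lambda^2/C$. By \eqref{eq:budget} and the count of irregular indices, there are at most $C/\lambda$ such $t$. Since $d_t\le2R$, summing over dyadic multiples of $\lambda$ proves (a) for $\lambda\ge1/L$. For smaller $\lambda$ the claim is trivial.

\underline{Part (b).} Take $\lambda=\Lambda/L$ and $m$ disjoint blocks of $\lfloor L/m\rfloor$ consecutive indices. We choose the constant $m$ large, then $\Lambda$ large in terms of $m$, and then assume $L$ large.

At most $CL/\Lambda$ indices are irregular or have $d_t>\lambda$, which is fewer than the size of a block. Each irregular run thus meets at most two blocks, and at least $m/2$ blocks are entirely regular. On one of them the sum in \eqref{eq:budget} is at most $\lambda/4$. This block contains an index $t_0$ with $d_{t_0}\le\lambda$. Hence $E^*:=E_{t_0+1}\in\lambda A'_{t_0+1}$, and every $t$ in the block satisfies
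\[
|E_{t+1}-E^*|+\dist(E^*,\lambda A'_{t+1})\le\lambda/4 .
\]

The monotone function $\chi_{t+1}$ has slope one within distance $\lambda$ of $h_{t+1}(Z_{t+1})$. It follows that $r=h_{t+1}(y_{t+1})$ is within $\lambda/2$ of that set, so $\chi_{t+1}$ has slope one on $[r-\lambda/2,r+\lambda/2]$. Since $\omega_t\le\lambda/4$, this forces $\omega_t=d_t^2/2$.

Let $c(s)=\inf\{r':\chi_s(r')\ge E^*\}$ when this is finite, and $c(s)=0$ otherwise. The slope-one property gives $h_{t+1}(y_{t+1})-c(t+1)=E_{t+1}-E^*$ for $t$ in the block. So (b) holds on the block shifted by one.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main1}]
By \eqref{eq:qp}, Lemma~\ref{lem:count} applies for every $L$ with $h_s=-F/\rho$, $D_s=\mathcal G$ and $y_t=P_{t+1}$. Letting $L\to\infty$ in (a) gives the count. Taking $\lambda=2C/T$ gives the bound on the minimum.
\end{proof}

We turn to the key step. It says that a polynomial approximation of the global iterates can be improved to high order on a smaller window.

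\begin{lemma}\label{lem:improve}
For every integer $q\ge1$ there is $\eta\in(0,\frac12)$, with the same dependence as $C$, with the following property. Let $x_0,\dots,x_L$ be consecutive terms of $(P_t)_{t\ge1}$ of diameter at most $\eta$, with $L\ge1/\eta$. Suppose that $|x_t-p(t)|\le\delta$ for $t=0,\dots,L$, where $0<\delta\le\eta$ and $p$ is a polynomial curve of degree at most $q$. Then, on some subwindow of length $L'\in[\eta L,L/2]$, some polynomial curve of degree at most $q$ approximates $x_t$ within $\delta(L'/L)^q$.
\end{lemma}

\begin{proof}
Suppose not, and take counterexamples with $\eta=\eta_i\to0$. The data and $L,\delta,p$ all depend on $i$, which we mostly suppress. We show that the rescaled errors $y_t=(x_t-p(t))/\delta$ converge, along a subsequence and on a subinterval, to a smooth curve.

\underline{Step 1: rescaling.} We have $|p(t)-x_0|\le2\eta$ at the integers of $[0,L]$. Markov's inequality states that $\sup|p'|\le2q^2L^{-1}\sup|p-x_0|$ on $[0,L]$. For $L\ge2q^2$ it follows that $|p-x_0|\le4\eta$ and $|p'|\le C\eta/L$ there. Put $\pi(s)=p(s)-p(s-1)$ and
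\begin{align*}
D_s&=\{y:|y|\le1,\ p(s)+\delta y\in\mathcal G\},\\
h_s(y)&=\delta^{-2}f(p(s)+\delta y)+\delta^{-1}\ip{2\pi(s)+a(p(s),p(s-1))-a(p(s),p(s))}{y},
\end{align*}
where $f=-F/\rho$. If $D_s$ is empty, which can happen only for noninteger $s$, replace it by $\{0\}$. This family has bounded complexity.

Let $s=t+1$, $y\in D_s$ and $x=p(s)+\delta y$. Substitution into \eqref{eq:vi} gives
\[
\delta^{-1}\ip{a(x_{t+1},x_t)+2\pi(s)}{y_{t+1}-y}\le|y-y_t|^2-|y_{t+1}-y_t|^2 .
\]
With \eqref{eq:dg} this yields
\begin{equation}\label{eq:resc}
h_s(y_{t+1})-h_s(y)\le|y-y_t|^2-|y_{t+1}-y_t|^2+\ip\xi{y_{t+1}-y},
\end{equation}
where, writing $\Phi(z,z')=a(z,z'+\pi(s))-a(z,z')$,
\[
\delta\xi=\big[a(x_{t+1},x)-a(x_{t+1},x_t+\pi(s))\big]+\big[\Phi(x_{t+1},x_t)-\Phi(p(s),p(t))\big].
\]
All arguments are within $C\eta$ of $x_0$. Moreover $x-x_t-\pi(s)=\delta(y-y_t)$, and $\Phi$ has Lipschitz constant at most $C\eta/L$ in this region. Let $H$ be the derivative of $a$ in its second argument at $(x_0,x_0)$. Then $\|H\|\le C$ and
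\[
|\xi-H(y-y_t)|\le C\eta\,(|y-y_t|+L^{-1}).
\]

This has two consequences. First, \eqref{eq:resc} and Young's inequality give \eqref{eq:H} with $b=C$. Second, put $M=2I-H$, $u=y_{t+1}-y_t$ and $v=y-y_{t+1}$. Then \eqref{eq:resc} becomes
\begin{equation}\label{eq:star}
h_s(y_{t+1}+v)-h_s(y_{t+1})+\ip{Mu}v\ge|v|^2-\ip{Mv}v-C_1\eta\,(|u|+|v|+L^{-1})|v| .
\end{equation}

Apply Lemma~\ref{lem:count}(b), and replace $h_s$ by $h_s-c(s)$. Then $L|h_t(y_t)|\le C_2$ on the resulting window. Let $\Gamma_s$ be the set of triples $(y,r,w)$ such that $y\in D_s$, $r=Lh_s(y)\in[-C_2,C_2]$, and \eqref{eq:star} holds for all $v\in D_s-y$ with $(y,w/L)$ in place of $(y_{t+1},u)$. This family also has bounded complexity.

\underline{Step 2: passing to the limit.} For $\sigma\in(0,1)$ and $t=\lceil\sigma L\rceil$, put
\[
y^i(\sigma)=y_t,\qquad r^i(\sigma)=Lh_t(y_t),\qquad w^i(\sigma)=L(y_t-y_{t-1}).
\]
Along a subsequence, a fixed open interval $\mathcal I$ lies inside all the rescaled windows of Lemma~\ref{lem:count}(b). For $\sigma\in\mathcal I$ the triple above belongs to $\Gamma_{\lceil\sigma L\rceil}$. On $\mathcal I$, the functions $w^i$ are bounded in $L^2$, and the $r^i$ are uniformly bounded with uniformly bounded variation. Note that $w^i$ is the derivative of the piecewise linear interpolant of the $y_t$. By the theorems of Arzel\`a--Ascoli and Helly, we may assume that on $\mathcal I$
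\[
y^i\to y^\infty\text{ uniformly},\qquad w^i\to\dot y^\infty\text{ weakly in }L^2,\qquad r^i\to r^\infty\text{ pointwise}.
\]
Here $y^\infty$ is absolutely continuous and $r^\infty$ has bounded variation. We may also assume $M\to M_\infty$.

To take a limit of the sets, map $w$ to $w/(1+|w|)$. Adjoin to every $\Gamma_s$ one fixed point whose last component has norm one. This gives nonempty, uniformly bounded sets $\hat\Gamma_s$. Along a subsequence, the closures of $\{(s/L,z):z\in\hat\Gamma_s\}$ have a Hausdorff limit, which is semialgebraic by (S4) of Appendix~\ref{app:aux}. Discard its points whose last component has norm one, and undo the map on $w$. Call the result $\Gamma^\infty$. Its fiber $\Gamma^\infty_\sigma$ contains all finite cluster points of sequences $z_i\in\Gamma_{\lceil\sigma L\rceil}$.

Consider the measure that puts mass $\sup_{s\in[t,t+1]}d_H(\hat\Gamma_t,\hat\Gamma_s)$ at $t/L$, for $0\le t<L$. By Lemma~\ref{lem:var} these measures have bounded total mass, so we may assume that they converge weakly. Call $\sigma\in(0,1)$ \emph{good} if it is not an atom of the limit. Only countably many $\sigma$ are not good. If $\sigma$ is good and $s_i/L\to\sigma$, then $d_H(\hat\Gamma_{s_i},\hat\Gamma_{\lceil\sigma L\rceil})\to0$. So for good $\sigma$, every point of $\Gamma^\infty_\sigma$ is the limit of a sequence $z_i\in\Gamma_{\lceil\sigma L\rceil}$.

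\underline{Step 3: two properties of the limit.} For good $\sigma$ we claim that
\begin{align}
&\ip{M_\infty v}v\ge|v|^2&&\text{if }(y,r,w),\,(y+v,r',w')\in\Gamma^\infty_\sigma,\label{eq:A}\\
&\dot r+\ip{M_\infty w}{\dot y}=0&&\text{along every $C^1$ curve $(y,r,w)$ in }\Gamma^\infty_\sigma.\label{eq:B}
\end{align}
Let $t=\lceil\sigma L\rceil$. For \eqref{eq:A}, approximate both points in $\Gamma_t$ and use \eqref{eq:star}. Its left side is $O(1/L)$ and its last term is $O(\eta)$, so \eqref{eq:A} follows in the limit.

For \eqref{eq:B}, fix a point $\bar z=(\bar y,\bar r,\bar w)$ of the curve and a number $\alpha\in(0,1)$. Put
\[
\tilde h(y)=Lh_t(y)+\ip{M_\infty\bar w}y\qquad\text{on }\{y\in D_t:|y-\bar y|\le2\alpha\},
\]
and let $\lambda=\alpha/L$. Suppose $(y,r,w)\in\Gamma_t$ is within $2\alpha$ of $\bar z$, $|v|\le\lambda$, and $y+v$ is in the domain of $\tilde h$. For large $i$, \eqref{eq:star} gives
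\[
\tilde h(y+v)-\tilde h(y)\ge-\big(|M_\infty\bar w-Mw|+CL|v|+C_1\eta(|w|+2)\big)|v|\ge-C\alpha\lambda,
\]
with $C$ independent of $\alpha$. Apply Lemma~\ref{lem:sard} with radius $2\alpha$ and $\tau=C\alpha\lambda$. It shows that the values of $r+\ip{M_\infty\bar w}y$ at these points lie in at most $C$ intervals of total length at most $C\alpha^2$.

In the limit, the same holds for the points of $\Gamma^\infty_\sigma$ within $\alpha$ of $\bar z$. If \eqref{eq:B} failed at $\bar z$, these values would fill an interval of length proportional to $\alpha$. This is impossible for small $\alpha$.

\underline{Step 4: the limit lies on a manifold.} Let $\Sigma$ be the projection of $\Gamma^\infty$ to the coordinates $(\sigma,y,r)$, and put $\gamma(\sigma)=(\sigma,y^\infty(\sigma),r^\infty(\sigma))$. By Fatou's lemma, $\liminf_i|w^i(\sigma)|<\infty$ almost everywhere, and then $\gamma(\sigma)\in\Sigma$. So the set $\mathcal I^\circ$ of good $\sigma\in\mathcal I$ at which $\gamma$ is continuous and lies in $\Sigma$ has full measure.

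Consider the semialgebraic sets $S\subset\Sigma$ that contain $\gamma(\mathcal I'\cap\mathcal I^\circ)$ for some nonempty open interval $\mathcal I'\subset\mathcal I$. Choose one of least dimension, and decompose it into $C^{q+2}$ cells with $\sigma$ as first coordinate. After shrinking $\mathcal I'$, we may drop the cells on which $\sigma$ is constant. Then $\sigma$ is a submersion on every cell. We claim that, at all points of the cells of top dimension outside a set of smaller dimension,
\begin{equation}\label{eq:C}
\beta+\ip{M_\infty w}v=0\quad\text{if $(0,v,\beta)$ is tangent to the cell and }(\sigma,y,r,w)\in\Gamma^\infty .
\end{equation}

Indeed, the set where \eqref{eq:C} fails is semialgebraic. If it had top dimension, a semialgebraic choice of a violating $w$ would be $C^1$ on a nonempty open part of a cell. That part contains a point with good $\sigma$. The violating tangent vector at this point is the velocity of a curve in the cell with $\sigma$ constant. Lifting the curve by the chosen $w$ contradicts \eqref{eq:B}.

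Let $S'$ be the closure of the union of this exceptional set, the lower-dimensional cells, and the frontiers of all cells. Then $\dim S'<\dim S$. By minimality, $\gamma(\sigma_0)\notin S'$ for some $\sigma_0\in\mathcal I'\cap\mathcal I^\circ$. Near $\gamma(\sigma_0)$, the set $S$ is a single cell on which \eqref{eq:C} holds.

Taking $v=0$ in \eqref{eq:C} shows that forgetting $r$ is an immersion there. So $S$ is locally the graph $r=\varphi(\sigma,y)$ of a $C^{q+2}$ function on a $C^{q+2}$ manifold $\mathcal N$. By continuity of $\gamma$ at $\sigma_0$, the point $\gamma(\sigma)$ lies on this graph for all $\sigma\in\mathcal I^\circ$ near $\sigma_0$. By continuity of $y^\infty$, we have $(\sigma,y^\infty(\sigma))\in\mathcal N$ for all $\sigma$ near $\sigma_0$.

\underline{Step 5: the limit is smooth.} Let $\Pi(\sigma,y)$ be the orthogonal projector onto the tangent space of the slice $\mathcal N_\sigma$. Let $\nabla\varphi$ be the gradient of $\varphi$ along the slice. Evaluate both at $(\sigma,y^\infty(\sigma))$ and put $\zeta_i=\Pi M_\infty w^i+\nabla\varphi$.

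For almost every $\sigma$ near $\sigma_0$, \eqref{eq:C} applies to every finite cluster point of $w^i(\sigma)$. Hence $\zeta_i\mathbf 1_{\{|w^i|\le A\}}\to0$ almost everywhere and in $L^1$, for each $A\ge1$. The remaining part of $\zeta_i$ has $L^1$ norm $O(1/A)$, because $w^i$ is bounded in $L^2$. So $\zeta_i\to0$ in $L^1$. By weak convergence, almost everywhere near $\sigma_0$,
\[
\Pi M_\infty\dot y^\infty=-\nabla\varphi,\qquad (1,\dot y^\infty)\text{ is tangent to }\mathcal N .
\]

The second condition confines $\dot y^\infty$ to a translate of the range of $\Pi$. Tangent vectors are limits of rescaled secants, so \eqref{eq:A} shows that $\Pi M_\infty$ is invertible on that range at $(\sigma_0,y^\infty(\sigma_0))$, and hence nearby. The two conditions therefore determine $\dot y^\infty$ as a $C^{q+1}$ function of $(\sigma,y^\infty)\in\mathcal N$. Thus $y^\infty$ is $C^{q+1}$ near $\sigma_0$.

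\underline{Step 6: contradiction.} Let $p_*$ be the Taylor polynomial of $y^\infty$ of degree $q$ at $\sigma_0$. Fix $\theta\in(0,\frac12)$ so small that $|y^\infty-p_*|\le\frac12(\theta/2)^q$ on $[\sigma_0,\sigma_0+\theta]$. For large $i$, the integers $t$ with $t/L$ in this interval form a window of length $L'\in[\theta L/2,\theta L]\subset[\eta L,L/2]$. On it, uniform convergence gives
\[
|x_t-p(t)-\delta p_*(t/L)|\le\delta(\theta/2)^q\le\delta(L'/L)^q .
\]
This contradicts the choice of the counterexamples.
\end{proof}

\begin{lemma}\label{lem:window}
For every $q\ge1$ and $T\ge C$, there are a window $J\subset[1,T+1]$ of length $L\ge T^{q/(q+2)}/C$ and a polynomial curve $p$ of degree at most $q$ such that $|P_t-p(t)|\le L^{-2}$ for $t\in J$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:count}(b) to $P_1,\dots,P_{T+1}$. It gives a window of length at least $T/C$ on which the squared steps sum to at most $C/T$. By the Cauchy--Schwarz inequality, a subwindow of length $L_0$ has diameter at most $(CL_0/T)^{1/2}$. So we can choose $L_0\ge T/C$ with diameter at most $\eta$. On this subwindow a constant polynomial has error at most $\eta$.

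Repeated use of Lemma~\ref{lem:improve} gives nested windows with lengths $\eta L_j\le L_{j+1}\le L_j/2$ and errors at most $\eta(L_j/L_0)^q$. Stop at the first length $L=L_j\le L_0^{q/(q+2)}$. For large $T$, all earlier lengths exceed $1/\eta$, as the lemma requires. Then $L\ge\eta L_0^{q/(q+2)}$ and $(L/L_0)^q\le L^{-2}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main2}]
Choose $q$ with $4/(q+2)\le\varepsilon$. Steps are bounded, so we may assume that $T$ is large. Take $J,L,p$ from Lemma~\ref{lem:window}. Let $\bar P(s)$ be a choice, of bounded complexity, of a nearest point of $\mathcal G$ to $p(s)$. Then $|\bar P(t)-P_t|\le2L^{-2}$ on $J$.

For $P,P'\in\mathcal G$, rotation through the principal angles gives orthogonal matrices $O_k$ with $O_kP_kO_k^\top=P'_k$ and $\|O_k-I\|_F\le\sqrt2\,\|P_k-P_k'\|_F$. Conjugation by these matrices maps $\mathcal L_n(P)$ onto $\mathcal L_n(P')$. Therefore
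\[
d_H(\mathcal L_n(P),\mathcal L_n(P'))\le C|P-P'| .
\]

Fix $n$, and put $D_s=\mathcal L_n(\bar P(s))$ and $h_s=-F_n/\rho$. For $t\in J$, choose $y_t\in D_t$ within $CL^{-2}$ of $Q_{n,t}$. Every $y\in D_{t+1}$ is likewise within $CL^{-2}$ of some $x\in\mathcal L_n(P_{t+1})$. All terms of \eqref{eq:qp} are Lipschitz on bounded sets, so \eqref{eq:qp} implies \eqref{eq:H} on $J$.

Apply Lemma~\ref{lem:count}(a) to these $N$ sequences and to $(P_t)$. At most $C/\lambda$ of the $L$ steps in $J$ exceed $\lambda$ in any of the $N+1$ sequences. With $\lambda=2C/L$, some step $t$ exceeds it in none. For this $t$,
\[
\DG(t)+\DL(t)\le CL^{-2}\le CT^{-2q/(q+2)}\le CT^{-2+\varepsilon}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}

\underline{The data.} A rank-one projector on $\R^2$ has the form
\[
X_k=\frac12\begin{pmatrix}1+c_k&s_k\\ s_k&1-c_k\end{pmatrix},\quad c_k^2+s_k^2=1,\qquad\text{and}\qquad\|X_k-X_k'\|_F^2=1-c_kc_k'-s_ks_k'.
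\]
The functions $1,c_k,s_k$ are linear in $X_k$. So any function that is affine in each pair $(c_k,s_k)$ equals $\ip S{X_4\otimes\cdots\otimes X_1}$ for a symmetric matrix $S$. Adding a multiple of the identity makes $S$ positive semidefinite and changes the function by a constant. Taking the columns of $S^{1/2}$ as vectorized samples then realizes it as $F_n$.

We may thus prescribe $F_1$ and $F=F_1+F_2$ up to constants. Their coefficients below are bounded, so $\|\Y_n\|_F$ is at most an absolute constant. The algorithm depends only on $\Y_n/\sqrt\rho$ and we allow every $\rho$, so scaling covers every $B$. Implied constants in this proof may depend on $\rho$.

\underline{Item 3.} Take $F_1=F=\rho c_1/(4T)$, and start the first global factor at $(c_1,s_1)=(0,1)$. Each sweep adds $(1/(4T),0)$ to this vector and normalizes it. In $T+1$ sweeps it turns by at most $(T+1)\arcsin(1/(4T))\le\pi/4$. So $s_1\ge1/\sqrt2$ throughout, and each turn has order $1/T$.

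\underline{The spiral.} For items 1 and 2, let $s=(s_1,s_2,s_3)$ and
\[
\sigma=s_1+s_2+s_3,\qquad z=\frac{s_1-s_2}{\sqrt2}+\mathrm i\,\frac{s_1+s_2-2s_3}{\sqrt6},\qquad \zeta=c_4+\mathrm is_4 .
\]
For a small $\lambda\ge0$, take
\[
F=(1+\lambda)(c_1+c_2+c_3)-s_1s_2-s_1s_3-s_2s_3,\qquad F_1=-\operatorname{Re}(\bar\zeta z).
\]
By \eqref{eq:G}, for $k\le3$ the new global pair $(c_k^+,s_k^+)$ is the unit vector in the direction of
\[
\Big(1+\lambda+\rho c_k,\ \ \rho s_k-\sum_{j<k}s_j^+-\sum_{k<j\le3}s_j\Big).
\]
Near $s=0$, with $c_k>0$, this is a smooth map. Write $\Delta s=s^+-s$ and $h=|\lambda|+|s|^2$. We have $s_k^+/c_k^+=s_k^++\frac12(s_k^+)^3+O(|s|^5)$ and $c_k/c_k^+=1+O(|s||\Delta s|)$. Hence
\begin{equation}\label{eq:expand}
(1+\rho)\Delta s_k+\sum_{j<k}\Delta s_j=-\sigma-\lambda s_k-\tfrac12s_k^3+O(h|\Delta s|+h^2|s|).
\end{equation}

The derivative of $(s,\lambda)\mapsto(s^+,\lambda)$ at the origin is the identity on $\{\sigma=0\}$, and it multiplies $\sigma$ by $(\rho/(1+\rho))^3\in(0,1)$. The center manifold theorem \citep[Theorem III.7]{shub} gives a locally invariant $C^1$ graph $\sigma=\psi(z,\lambda)$, with $D\psi(0)=0$, that contains all nearby fixed points. In particular $\psi(0,\lambda)=0$. We start the global factors on this graph. There $\sigma=o(|z|)$ and $\Delta\sigma=o(|\Delta z|)$ as $(z,\lambda)\to0$.

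Project \eqref{eq:expand} orthogonally onto the plane $\sigma=0$. For $\Delta s$ in this plane, the projected left side is $(\rho+\frac12+\mathrm i/\sqrt{12})\Delta z$. For $s$ in this plane, $s_k^3=\frac12|s|^2s_k+s_1s_2s_3$. The global iterates therefore satisfy
\[
z_{t+1}=z_t\big(1-(\nu+o(1))\kappa_t\big),\qquad \kappa_t=\lambda+\tfrac14|z_t|^2,\qquad \nu=\big(\rho+\tfrac12+\mathrm i/\sqrt{12}\big)^{-1}.
\]
Here $\operatorname{Re}\nu>0>\operatorname{Im}\nu$. So for small $\lambda$ and small $z_0\ne0$, the orbit stays on the graph and
\begin{equation}\label{eq:spiral}
\log|z_t|-\log|z_{t+1}|\asymp\kappa_t,\qquad \omega_t:=\arg(z_{t+1}/z_t)\asymp\kappa_t,
\end{equation}
where $\asymp$ means equality up to positive constant factors.

\underline{The local factor.} In modes $1,2,3$ the constraint forces $Q_{1,k}=I-P_k$, which reverses the sign of $z$. By \eqref{eq:L}, the coordinate $\zeta_t$ of $Q_{1,4,t}$ thus obeys
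\[
\zeta_{t+1}=\frac{\rho\zeta_t+z_{t+1}}{|\rho\zeta_t+z_{t+1}|}.
\]
Let $\alpha_t=\arg(z_{t+1}/\zeta_t)$ be its lag and $\beta_t=\arg(\zeta_{t+1}/\zeta_t)$ its turn. If $0<\alpha_t\le1$, then
\[
\beta_t=\arg(\rho+|z_{t+1}|e^{\mathrm i\alpha_t})\asymp|z_t|\alpha_t,\qquad\alpha_{t+1}=\alpha_t-\beta_t+\omega_{t+1}.
\]

Put $m_t=\kappa_t/|z_t|$ and $u_t=\alpha_t/m_t$, and choose $\zeta_0$ so that $u_0=1$. By \eqref{eq:spiral}, $m_t/m_{t+1}=1+O(m_t|z_t|)$. So if $m_t$ is below a small constant and $0<\alpha_t\le1$, then
\[
u_{t+1}=(1-a_t|z_t|)u_t+b_t|z_t|\qquad\text{for some }a_t,b_t\in[C^{-1},C].
\]
This is a convex combination of $u_t$ and $b_t/a_t$. By induction, as long as $m_t$ stays small, we have $u_t\in[C^{-2},C^2]$ and $0<\alpha_t\le1$. During this time
\[
\beta_t\asymp\kappa_t,\qquad \DL(t)\ge1-\cos\beta_t\asymp\kappa_t^2 .
\]

\underline{Item 1.} Take $\lambda=0$ and fix a small $z_0\neq0$. Then $m_t=|z_t|/4$ is always small. By \eqref{eq:spiral}, $|z_{t+1}|^{-2}-|z_t|^{-2}\asymp1$, so $\beta_t\asymp\kappa_t\asymp1/t$. The turns are positive, tend to zero and have infinite sum. Hence $\zeta_t$ accumulates at every point of the unit circle.

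\underline{Item 2.} Take $\lambda=c_0(\log T)/T$ and $|z_0|=\sqrt\lambda$. Then $\lambda\le\kappa_t\le2\lambda$. If $c_0$ is small, \eqref{eq:spiral} gives $|z_t|\ge\sqrt\lambda\,T^{-1/4}$ for $t\le T+2$. On this range $m_t\le2\sqrt\lambda\,T^{1/4}$, which is small for large $T$. So $\DL(t)\ge c\lambda^2$ for all $t\le T$.\qed

\section{Proof of Proposition \ref{prop:one}}

Take the two samples $Y_1=I$ and $Y_2=J$, where $J$ is the rotation of $\R^2$ by $\pi/2$. Let the unit vectors $u,a$ be the global factors in modes $1,2$. Up to sign, the local factors are $v=Ju$ and $b=\cos\omega\,a+\sin\omega\,Ja$ for some angle $\omega$.

In mode $1$, the columns of $\bm W=\bm W_{G,1}$ are $Y_ja-(v^\top Y_jb)(a^\top b)v$, $j=1,2$. The row vectors $\xi=(u^\top Y_ja)_j$ and $\xi'=(v^\top Y_ja)_j$ are orthonormal, and $(v^\top Y_jb)_j=\cos\omega\,\xi'+\sin\omega\,\xi$. Hence $u^\top\bm W=\xi$ and $v^\top\bm W=\sin^2\!\omega\,\xi'-\sin\omega\cos\omega\,\xi$. In the basis $(u,v)$,
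\[
\bm W\bm W^\top+2\rho\,uu^\top=\begin{pmatrix}1+2\rho&-\sin\omega\cos\omega\\-\sin\omega\cos\omega&\sin^2\omega\end{pmatrix}.
\]
So $u$, and with it $v$, turns by the angle $\vartheta\in(-\pi/4,\pi/4)$ given by
\[
\tan2\vartheta=-\frac{\sin2\omega}{2\rho+\cos^2\omega}.
\]

In mode $2$, the subtracted terms vanish because $u\perp v$. The matrices to be diagonalized are $I+2\rho\,aa^\top$ and $I+2\rho\,bb^\top$, so $a$, $b$ and $\omega$ do not change. Thus $\DG(t)=\DL(t)=2\sin^2\vartheta$ for all $t$, which is positive unless $\sin2\omega=0$.\qed

\section{Auxiliary Lemmas}\label{app:aux}

A subset of $\R^d$ has \emph{complexity at most $\kappa$} if $d\le\kappa$ and it is a Boolean combination of at most $\kappa$ polynomial inequalities of degree at most $\kappa$. The coefficients are arbitrary real numbers. The complexity of a function is that of its graph. The complexity of a family $(A_s)$ is that of $\{(s,z):z\in A_s\}$, and families of functions are treated through their graphs. \emph{Bounded complexity} means that $\kappa$ has the same dependence as our constants $C$. In particular, the data and the numbers $L,\delta,\lambda,\eta$ enter only as coefficients.

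We use the following standard facts. For (S1)--(S3) see \citet{vdd}, and for (S4) see \citet{ls}. They are uniform because all sets of complexity at most $\kappa$ are fibers of finitely many fixed semialgebraic families.
\begin{itemize}
\item[(S1)] A set defined by a fixed first-order formula from sets of bounded complexity has bounded complexity. A family of nonempty sets of bounded complexity has a selection of bounded complexity.
\item[(S2)] A subset of $\R$ of bounded complexity is a union of at most $C$ intervals, possibly points. A function of one variable of bounded complexity is monotone on each of at most $C$ intervals. Its total variation is therefore at most $C$ times its oscillation.
\item[(S3)] For every $r$, a semialgebraic set has a finite cylindrical decomposition into $C^r$ cells, on which a given semialgebraic function is $C^r$. Closure preserves dimension, and the frontier $\bar S\setminus S$ of a nonempty semialgebraic set $S$ has smaller dimension than $S$.
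\item[(S4)] A Hausdorff limit of uniformly bounded compact sets of bounded complexity is semialgebraic.
\end{itemize}

\begin{lemma}\label{lem:var}
Let $A_s$, $s\in[0,L]$, be a family of bounded complexity of nonempty subsets of a ball of radius $R$. Then
\[
\sum_{t=0}^{L-1}\ \sup_{s\in[t,t+1]}d_H(A_t,A_s)\le CR .
\]
\end{lemma}

\begin{proof}
Set $A_s=A_L$ for $s>L$, and let $\phi(z,s)=\dist(z,A_s)$. For real $t\ge0$, let $e(t)$ be the supremum in the statement. The distance $d_H(A_t,A_s)$ is the supremum of $|\phi(z,s)-\phi(z,t)|$ over $z$ in the ball. By (S1), there are functions $z(t)$ in the ball and $s(t)\in[t,t+1]$, of bounded complexity, with
\[
|\phi(z(t),s(t))-\phi(z(t),t)|\ge e(t)/2 .
\]
Put $\psi(t)=\phi(z(t),t)$. Since $\phi$ is $1$-Lipschitz in $z$,
\[
e(t)/2\le|\psi(s(t))-\psi(t)|+|z(s(t))-z(t)| .
\]
For integer $t$, the intervals $[t,s(t)]$ have disjoint interiors. The sum of the right sides is thus at most the total variation of $\psi$ plus that of $z$, which is at most $CR$ by (S2).
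\end{proof}

\begin{lemma}\label{lem:sard}
Let $h$ be a continuous function of bounded complexity on a nonempty compact subset $D$ of a ball of radius $R$. For $\lambda,\tau>0$, let
\[
Z=\{y\in D:\ h(y')\ge h(y)-\tau\text{ for all }y'\in D\text{ with }|y'-y|\le\lambda\}.
\]
Then $h(Z)$ is a union of at most $C$ intervals of total length at most $C\tau(1+R/\lambda)$.
\end{lemma}

\begin{proof}
The number of intervals is bounded by (S1) and (S2). Assume $\min h=0$, and let $A_s=\{y\in D:h(y)\le s\tau\}$. Suppose $y\in Z$ and $(j+1)\tau<h(y)\le(j+2)\tau$ for an integer $j\ge0$. Then $y\in A_{j+2}$, and no point of $A_j$ is within $\lambda$ of $y$. Hence
\[
d_H(A_j,A_{j+1})+d_H(A_{j+1},A_{j+2})\ge\lambda .
\]
By Lemma~\ref{lem:var} there are at most $CR/\lambda$ such $j$. So $h(Z)$ is covered by $[0,\tau]$ and at most $CR/\lambda$ further intervals of length $\tau$.
\end{proof}

\end{document}
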